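# Rates of uniform convergence for the optimally weighted empirical characteristic function

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Fix $d\ge1$, and let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with distribution $F$ and characteristic function $C$. For weights $w=(w_1,\dots,w_n)$ and a radius $T$, put

$$\Delta_n(T;w)=\sup_{|t|\le T}\Big|\sum_{j=1}^n w_je^{i\langle t,X_j\rangle}-C(t)\Big|.$$

The weights $w_j=1/n$ give the empirical characteristic function, whose error we denote by $\Delta_n(T)$. Csörgő and Totik [7] proved that $\Delta_n(T_n)\to0$ almost surely if $\log T_n=o(n)$. Csörgő [6] attached rates to this result. For example, under a power bound on the tail of $X$, almost surely

$$\Delta_n(n^A)=O\big(\sqrt{(\log n)/n}\big)\quad(A>0),\qquad \Delta_n(\exp\{n^A\})=O\big(n^{-(1-A)/2}\big)\quad(0<A<1).$$

He asked whether such rates are best possible on these large balls. A finite-sample bound of order $\sqrt{(\log T)/n}$ was later given, under a second moment condition, by Sriperumbudur and Szabó [15].

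This note asks where the factor $\sqrt{\log T}$ comes from. *Is it caused by the equal weights, or is it already forced by the random positions of the sample points?* Consider

$$\delta_n(T)=\inf_{w\in\mathbb C^n}\Delta_n(T;w),\qquad \delta_n^+(T)=\inf\Big\{\Delta_n(T;w):w_j\ge0,\ \sum w_j=1\Big\}.$$

Then $\delta_n\le\delta_n^+\le\Delta_n$, and both new quantities decrease in $n$ and increase in $T$. The weights may depend on the sample, on $T$ and on $F$. An upper bound is therefore a statement about approximating a known $C$, while a lower bound also applies to every estimator obtained by weighting the observations.

The answer is governed by

$$\ell=\log(T^d/n).$$

**Theorem 1.** *Suppose that*

$$P\{|X|>x\}=O\big((\log x)^{-\alpha}\big)\quad\text{for some }\alpha>1,\tag{1}$$

*and let $\kappa=\limsup_{|t|\to\infty}|C(t)|$. For every $\varepsilon>0$ there is an $M=M(\varepsilon,F)$ such that, whenever $M\le\ell\le n/M$,*

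$$P\Big\{\delta_n^+(T)>\big(\sqrt{1+\kappa}+\varepsilon\big)\sqrt{\ell/n}\Big\}\le\exp\{-n^{1/3}\}.$$

The main point is the converse, which needs no tail condition and no restriction on the signs or sizes of the weights.

**Theorem 2.** *Suppose that $X$ has a square integrable density. For every $\varepsilon>0$ there is an $M=M(\varepsilon,F)$ such that, whenever $M\le\ell\le n/M$,*

$$P\Big\{\delta_n(T)<(1-\varepsilon)\sqrt{\ell/n}\Big\}\le e^{-\ell/M}.$$

Since $\kappa=0$ for a density, the two bounds meet.

**Corollary.** *Let $X$ have a square integrable density and satisfy* (1). *If $T_n^d/n\to\infty$ and $\log T_n=o(n)$, then*

$$\delta_n(T_n)\sim\delta_n^+(T_n)\sim\sqrt{\frac{\log(T_n^d/n)}{n}}$$

*in probability. This holds almost surely if also $\log(T_n^d/n)/\log\log n\to\infty$.*

In the following examples $X$ is as in the Corollary, and $\delta_n$ may be replaced by $\delta_n^+$. They follow from the results above and monotonicity in $T$.

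**Example (1).** For every $A>0$, almost surely,

$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\,\delta_n(n^A)=\sqrt{\max(Ad-1,0)}.$$

Thus weighting improves the order of the rate in [6] exactly when $A\le1/d$.

**Example (2).** If $G_n\to\infty$ and $G_n=o(n/\log n)$, then almost surely

$$\lim_{n\to\infty}\sqrt{G_n}\,\delta_n(\exp\{n/G_n\})=\sqrt d.$$

Moreover, $\liminf\delta_n(e^{An})>0$ almost surely for every $A>0$. No choice of weights restores consistency on exponentially large balls.

**Example (3).** If $T_n=O(n^{1/d})$, then $\delta_n(T_n)=O(n^{-1/2})$ almost surely. For every other sequence of radii, $\sqrt n\,\delta_n(T_n)$ is unbounded in probability.

Theorem 2 concerns weights whose sum is close to one. For a uniform sample of integers, the method also gives the sharp bound in terms of $\sum|w_j|$. The Sidon constant $S(\mathcal X)$ of a finite set $\mathcal X\subset\mathbb Z$ is the least number such that

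$$\sum_{x\in\mathcal X}|w_x|\le S(\mathcal X)\sup_{t\in\mathbb R}\Big|\sum_{x\in\mathcal X}w_xe^{itx}\Big|\quad\text{for all complex }w_x.$$

**Theorem 3.** *Let $N=N_n$ satisfy $N/n\to\infty$ and $\log N=o(n)$. If $X_1,\dots,X_n$ are independent and uniform on $\{1,\dots,N\}$, then*

$$S(\{X_1,\dots,X_n\})\sim\sqrt{\frac n{\log(N/n)}}$$

*in probability. The smallest Sidon constant of an $n$-element subset of $\{1,\dots,N\}$ has the same asymptotic value.*

We now compare these results with earlier work. Weights for Fourier frequencies and for random quadrature nodes have been optimized by Avron et al. [1] and Bach [2], using Hilbert space criteria. Neumayer, Schäfer and Ullrich [12] obtain positive weights on random nodes that are exact on a space whose dimension is below the number of nodes. In our range the conditions far outnumber the weights.

For arbitrary nodes and weights, the Welch-type inequality of Vybíral [16] gives lower bounds of order $n^{-1/2}$. The moment method of Turán's power sum theory (Montgomery [11], Chapter 5) gains only a constant factor when $T$ is a power of $n$. Neither detects the logarithm. For a one-sided relative of our problem, on random subsets of a group of order $q$, Matolcsi and Ruzsa [10] have bounds that differ by a factor $\log q$. For cyclic groups and density $1/2$, Bandeira et al. [3] reduce the gap to $\sqrt{\log\log q}$ in expectation.

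For an $n$-element set $\mathcal X\subset\{1,\dots,N\}$, the Salem–Zygmund inequality (see [9]) and Parseval's identity give $c\sqrt{n/\log N}\le S(\mathcal X)\le\sqrt n$. Spencer's theorem [14] replaces $\log N$ by $\log(2N/n)$. The order of the lower bound in Theorem 3 is therefore known. Its constant and the matching upper bound appear to be new, as do Theorems 1 and 2.

Several devices in the proofs are borrowed. Theorem 1 uses Maurey's sampling argument in the localized form of Bellec [4], an exponential inequality in the manner of Catoni [5], and successive corrections from fresh observations as in Gross [8]. Theorem 2 rests on a Riesz product, the classical tool for Sidon sets. Our frequencies may satisfy many additive relations, so we treat the product as a martingale and stop it when it becomes large. Lemma 3 is a stability version of the inequality in [16]. Theorem 3 uses Rogers' squaring argument [13] for coverings.

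We do not determine the limiting constants in the boundary cases $T_n^d\asymp n$ and $\log T_n\asymp n$. Nor do we know whether $\kappa$ can be omitted from Theorem 1.

Throughout, $0<\varepsilon\le1/4$. The letter $c$ denotes constants depending at most on $d$ and $F$, and $c_\varepsilon$ may also depend on $\varepsilon$.

## Proof of Theorem 1

Write $F[f]=\int f\,dF$ and $F_n[f]=n^{-1}\sum f(X_j)$. The first lemma matches a part of the sample with most of a given part of $F$.

**Lemma 1.** *Given $\varepsilon$ and $B\ge1$, there is an $M=M(\varepsilon,B)$ with the following property. Let $\varphi$ be a Borel function, and suppose that*

$$0\le\varphi\le1,\qquad F[\varphi]\le p\le1,\qquad M\le\Lambda\le np/M,\qquad 1/2\le\sigma^2\le1.$$

*Let $\mathcal H=-\mathcal H$ consist of at most $npe^\Lambda$ real Borel functions bounded by $B$. Assume that, with at most $B$ exceptions, they satisfy $|h|\le1$ and $F[\varphi h^2]\le\sigma^2p$. Then, with probability at least $1-e^{-np/M}$, there are functions $0\le\beta_1,\beta_2\le1$ such that $F[\varphi\beta_2]\le\varepsilon p$ and*

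$$\max_{h\in\mathcal H}\big|F_n[\varphi(1-\beta_1)h]-F[\varphi(1-\beta_2)h]\big|\le(1+c\varepsilon)\,\sigma\sqrt{2p\Lambda/n}.$$

*Proof.* Put

$$m=\Big\lfloor\frac{\varepsilon^3np}{6\Lambda}\Big\rfloor,\qquad\Lambda'=(1+2\varepsilon)\Lambda,\qquad v=\frac{(\sigma^2+5\varepsilon)p}{1-\varepsilon},\qquad\theta=m\sqrt{\frac{2\Lambda'}{nv}}.$$

Both $m$ and $\Lambda$ are large when $M$ is large. Let $\mathcal N$ be the set of averages of $m$ members of $\mathcal H$, repetitions allowed. Since $|\mathcal H|/m\le12\varepsilon^{-3}\Lambda e^\Lambda$,

$$|\mathcal N|\le(e+e|\mathcal H|/m)^m\le e^{(1+\varepsilon)m\Lambda}.\tag{2}$$

The function $\eta(x)=\max_{0\le s\le1}(sx-s^2/2)$ is convex and differentiable, with $0\le\eta'\le1$. Inspection of the four intervals determined by $-1,0,1$ shows that

$$\eta(x)=x\eta'(x)-\tfrac12\eta'(x)^2\le\tfrac12x_+^2,\qquad e^{x-\eta(x)}\le1+x+\eta(-x).\tag{3}$$

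For $\tau>0$ define

$$J_\tau(g)=(F_n-F)[\varphi g]-\tau^{-1}F_n[\varphi\,\eta(\tau g)]-\tau^{-1}F[\varphi\,\eta(-\tau g)].$$

Since $\eta(\varphi x)\le\varphi\eta(x)$, the last inequality in (3), applied to $\theta\varphi g$, gives $E\exp\{n\theta J_\theta(g)\}\le1$. Hence, outside an event of probability $e^{-\varepsilon m\Lambda}$,

$$J_\theta(g)\le m\Lambda'/(n\theta)\quad\text{for all }g\in\mathcal N.\tag{4}$$

By Bernstein's inequality, outside an event of probability $(|\mathcal H|+1)e^{-\varepsilon^2np/3}$, we also have $F_n[\varphi]\le2p$ and $F_n[\varphi h^2]\le(\sigma^2+\varepsilon)p$ for all nonexceptional $h$. For large $M$ the two probabilities sum to at most $e^{-np/M}$. Fix a sample outside both events.

Let $g=\sum\gamma_hh$ be a convex combination of members of $\mathcal H$. Take $\lfloor m\gamma_h\rfloor$ copies of each $h$. Complete this list to length $m$ by independent draws, with probabilities proportional to the fractional parts $r_h$ of $m\gamma_h$. The average of the list is $g+\xi\in\mathcal N$, where $E'\xi=0$ and $E'$ refers to the draws.

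At each point, $m\xi$ is a sum of at most $m$ independent centred variables bounded by $2B$. Its variance is at most $ms$, where $s=m^{-1}\sum r_hh^2$. The central limit theorem for bounded triangular arrays, together with boundedness of fourth moments, gives

$$mE'\xi_\pm^2\le(s+\varepsilon)/2\qquad\text{for }m\ge m_0(\varepsilon,B).$$

The exceptional functions contribute at most $B^3/m\le\varepsilon$ to $s$. Thus $F_n[\varphi(s+\varepsilon)]$ and $F[\varphi(s+\varepsilon)]$ are at most $(\sigma^2+5\varepsilon)p$. By convexity,

$$\eta(x+y)\le\varepsilon\eta(x/\varepsilon)+\frac{y_+^2}{2(1-\varepsilon)}.$$

Applying (4) to $g+\xi$ and averaging, we obtain, with $\tau=\theta/\varepsilon$,

$$J_\tau(g)\le\frac{m\Lambda'}{n\theta}+\frac{\theta v}{2m}=\sqrt{2v\Lambda'/n}=:D.$$

Now choose, measurably in the sample, a maximizer $g$ of $J_\tau$ on the convex hull of $\mathcal H$. Put $\beta_1=\eta'(\tau g)$ and $\beta_2=\eta'(-\tau g)$. The derivative of $J_\tau$ at $g$ is the linear functional

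$$\mathcal L(h)=F_n[\varphi(1-\beta_1)h]-F[\varphi(1-\beta_2)h].$$

Maximality and the symmetry of $\mathcal H$ give $|\mathcal L(h)|\le\mathcal L(g)$ for $h\in\mathcal H$. By (3),

$$\mathcal L(g)+\frac1{2\tau}\big(F_n[\varphi\beta_1^2]+F[\varphi\beta_2^2]\big)=J_\tau(g)\le D.$$

Hence $\max_h|\mathcal L(h)|\le D$ and $F[\varphi\beta_2^2]\le2\tau D=4m\Lambda'/(n\varepsilon)\le\varepsilon^2p$. The Cauchy–Schwarz inequality gives $F[\varphi\beta_2]\le\varepsilon p$. ∎

We next reduce the ball to a finite set. For $K\ge1$, let $\mathcal H(K,\varepsilon)$ consist of the functions $\cos(\langle t,x\rangle+\phi)$ with

$$t\in\frac{\varepsilon}{K\sqrt d}\,\mathbb Z^d,\qquad|t|\le2T,\qquad\phi\in\frac{\pi}{\lceil1/\varepsilon\rceil}\mathbb Z.$$

There are at most $c_\varepsilon(KT)^d$ of them. If $T^d\ge n$ and $n$ is large, every real signed measure $\nu$ on $\{|x|\le K\}$ of total variation at most $2$ satisfies

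$$\sup_{|t|\le T}|\hat\nu(t)|\le(1+c\varepsilon)\max_{h\in\mathcal H(K,\varepsilon)}|\nu[h]|+1/n.\tag{5}$$

To see this, convolve the indicator of $\{|t|\le3T/2\}$ with a fixed Schwartz probability density whose spectrum lies in the unit ball. The result $\omega$ takes values in $[0,1]$. It is $1-O(n^{-2})$ for $|t|\le T$ and $O(n^{-2})$ for $|t|\ge2T$. The spectrum of $\omega\hat\nu$ lies in the ball of radius $2K$, so Bernstein's inequality for entire functions bounds its Lipschitz constant by $2K\sup|\omega\hat\nu|$. Every point is within $\varepsilon/(2K)$ of the lattice, and rounding the phase loses at most a factor $\cos(\pi\varepsilon/2)$. This proves (5).

Take disjoint blocks of observations of sizes

$$n_0=\lfloor(1-\sqrt\varepsilon)n\rfloor,\qquad n_k=\lfloor\sqrt\varepsilon\,n/(2k^2)\rfloor\quad(k\ge1).$$

Let $\varepsilon_0=\varepsilon$, $p_0=1$, and let $\varepsilon_k=1/4$, $p_k=2^{2-k}\varepsilon$ for $k\ge1$. Thus $p_{k+1}=2\varepsilon_kp_k$. By (1) there are $K_k\ge1$ with

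$$P\{|X|>K_k\}\le\varepsilon_kp_k,\qquad\log K_k\le c_\varepsilon2^{k/\alpha}.$$

Let $\mathcal H_k=\mathcal H(K_k,\varepsilon_k)$, and adjoin the constants $\pm1/\varepsilon$ to $\mathcal H_0$. As long as $p_k>n^{-1/2}$, we have $|\mathcal H_k|\le n_kp_ke^{\Lambda_k}$ with $\Lambda_k=\ell+c_\varepsilon2^{k/\alpha}$.

Start with $\psi_0=1$. In round $k$, conditionally on the earlier blocks, apply Lemma 1 to block $k$, with parameters $\varepsilon_k,p_k,\Lambda_k,\mathcal H_k$ and with $\varphi=\psi_k\mathbf 1_{\{|x|\le K_k\}}$. Give each $X_j$ in this block the weight $\varphi(X_j)(1-\beta_1(X_j))/n_k$, and put

$$\psi_{k+1}=\psi_k-\varphi(1-\beta_2).$$

Then $0\le\psi_{k+1}\le1$ and $F[\psi_{k+1}]\le p_{k+1}$. The weighted block approximates $(\psi_k-\psi_{k+1})\,dF$, and (5) bounds the Fourier transform of the difference.

In round $0$ take $\sigma^2=\min\{1,(1+\kappa+\varepsilon)/2\}$. Our cosines satisfy $F[h^2]\le(1+|C(2t)|)/2$, so $B$ can be chosen independently of $n$ and $T$. For large $M$, the error of this round is at most $(\sqrt{1+\kappa}+c\sqrt\varepsilon)\sqrt{\ell/n}$. Because of the adjoined constants, its error at $t=0$ is at most $c\varepsilon\sqrt{\ell/n}$.

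In later rounds take $\sigma=B=1$, and let $M_1$ be the corresponding constant in Lemma 1. Stop before the first round $k_*\ge1$ for which

$$p_{k_*}\le n^{-1/2}\quad\text{or}\quad\Lambda_{k_*}>n_{k_*}p_{k_*}/M_1,$$

and give unused observations weight zero. Then $k_*=O(\log n)$, and the untreated mass is at most $p_{k_*}\le n^{-1/2}+\sqrt{M_1p_{k_*}\Lambda_{k_*}/n_{k_*}}$. This mass and the errors of the later rounds sum to at most

$$c\sum_{k=1}^{k_*}\sqrt{p_k\Lambda_k/n_k}+2n^{-1/2}\le c\varepsilon^{1/4}\sqrt{\ell/n}+c_\varepsilon n^{-1/2},$$

because $\sum k2^{-k/2}2^{k/(2\alpha)}<\infty$.

For large $M$ we have thus found nonnegative weights with

$$\Delta_n(T;w)\le\big(\sqrt{1+\kappa}+c\varepsilon^{1/4}\big)\sqrt{\ell/n},\qquad\Big|\sum w_j-1\Big|\le c\varepsilon^{1/4}\sqrt{\ell/n}.$$

Normalizing them changes the error by at most $|\sum w_j-1|$. Each round fails with probability at most $\exp\{-\sqrt n/(c_\varepsilon\log^2n)\}$. Since $n\ge M^2$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

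## Proof of Theorem 2 and the Corollary

Let $\mu$ be a probability measure on a finite set. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the complex space $H=L^2(\mu)$.

Let $\chi_1,\dots,\chi_n$ be independent, identically distributed random elements of $H$. Assume that $-\chi_1$ has the same law as $\chi_1$, that each value $\chi_1(k)$ is uniform on the unit circle, and that

$$E|(v,\chi_1)|^2\le\|v\|^2/N,\qquad E|(v,\chi_1^2)|^2\le\|v\|^2/N\qquad(v\in H).\tag{6}$$

Let $H_0$ be a fixed subspace of dimension at most $n$, and let $\Pi$ be the orthogonal projection onto the span of $H_0,\chi_1,\dots,\chi_n$.

**Lemma 2.** *Put $\lambda=\log(N/n)$ and $a=\sqrt{(1-3\varepsilon)\lambda/n}$. There is an $M=M(\varepsilon)$ such that, if $M\le\lambda\le n/M$, then with probability at least $1-e^{-\lambda/M}$ some $V\in H$ satisfies*

(a) $\|V\|_1\le1+\varepsilon$ *and* $\|V\|_\infty\le N/n$,

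(b) $\sum_j|(V,\chi_j)-a|^2\le\varepsilon^2$,

(c) $\big\|\Pi\big(V-a\sum_j(\chi_j+\bar\chi_j)\big)\big\|\le\varepsilon$.

*Proof.* Put $L=e^{(1-\varepsilon)\lambda}$ and $\vartheta=e^{-\varepsilon^2\lambda}$. For large $M$,

$$2a\le3\varepsilon^2,\qquad na^2\ge1,\qquad\lambda nL/N\le\vartheta.$$

Define the stopped Riesz product pointwise by

$$R_0=1,\qquad A_j=R_{j-1}\mathbf 1_{\{R_{j-1}\le L\}},\qquad R_j=R_{j-1}+aA_j(\chi_j+\bar\chi_j).$$

This is a martingale with mean $1$, and $0\le R_j\le2L$. In particular, $E\|A_j\|^2\le L$ and $E\|R_j\|^2\le2L$.

If $j\le j'$ and $v$ is a unimodular function determined by $\chi_1,\dots,\chi_j$, then (6) and the orthogonality of martingale differences give

$$E|(R_{j'}-R_j,v)|^2\le4na^2L/N\le4a^2\vartheta.\tag{7}$$

We show next that little mass is stopped. For a uniform angle $\Theta$, Taylor's formula gives

$$E(1+2a\cos\Theta)^{1+\varepsilon}\le1+\frac{\varepsilon(1+\varepsilon)a^2}{1-2a}\le\exp\{\varepsilon(1-2\varepsilon)\lambda/n\}.$$

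Hence $E(R_{j-1}-A_j)\le L^{-\varepsilon}ER_{j-1}^{1+\varepsilon}\le\vartheta$ at every point. For $0\le y\le x$ we have $(y-1)^2\le(x-1)^2+2(x-y)$. Taking $x=(R_{j-1},1)$ and $y=(A_j,1)$, and using (7), we get

$$E|(A_j-1,1)|^2\le c\vartheta.\tag{8}$$

Now

$$(R_n,\chi_j)-a=(R_{j-1},\chi_j)+a(A_j-1,1)+a(A_j,\chi_j^2)+(R_n-R_j,\chi_j).$$

By (6)–(8), each term has second moment at most $ca^2\vartheta$. Therefore

$$E\sum_j|(R_n,\chi_j)-a|^2\le c\lambda\vartheta.\tag{9}$$

For the projection, put $r_j=A_j-1$ and $v_j=r_j(\chi_j+\bar\chi_j)$, so that

$$R_n-1-a\sum_j(\chi_j+\bar\chi_j)=a\sum_jv_j.$$

Changing the sign of $\chi_j$ changes the sign of $v_j$ and preserves $\Pi,v_1,\dots,v_{j-1}$. Thus $E\|\Pi\sum v_j\|^2=\sum E\|\Pi v_j\|^2$.

Define $\Pi_j$ like $\Pi$, but with $\chi_j$ omitted. For every $v\in H$,

$$\|\Pi v\|^2\le5\|\Pi_jv\|^2+4|(v,\chi_j)|^2+2\|v\|^2\|\Pi_j\chi_j\|^2.\tag{10}$$

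This is trivial if $\|\Pi_j\chi_j\|^2\ge1/2$. Otherwise it follows from

$$\|\Pi v\|^2=\|\Pi_jv\|^2+\frac{|(v,\chi_j)-(\Pi_jv,\chi_j)|^2}{1-\|\Pi_j\chi_j\|^2}.$$

We estimate the three terms of (10) for $v=v_j$. Let $D_j=\sum|u|^2$, where $u$ runs through an orthonormal basis of the range of $\Pi_j$. This function does not depend on the basis, and $\int D_j\,d\mu\le2n$. Conditioning on everything except $\chi_j$ and using (6), we obtain

$$E\|\Pi_jv_j\|^2\le\frac4N\,E\int D_jr_j^2\,d\mu.$$

Average the integrand over all sign changes of $\chi_1,\dots,\chi_n$. These leave $D_j$ unchanged, and the average of $R_{j-1}$ is $1$. Since $r_j^2\le LR_{j-1}+1$, it follows that $E\|\Pi_jv_j\|^2\le cnL/N$.

Next, $(v_j,\chi_j)=(r_j,1)+(r_j,\chi_j^2)$ has second moment at most $c\vartheta$, by (6) and (8). Finally, $\|v_j\|\le2\|r_j\|$, and the conditional mean of $\|\Pi_j\chi_j\|^2$ given everything except $\chi_j$ is at most $2n/N$. So the third term has mean at most $cnL/N$. Altogether,

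$$E\Big\|\Pi\Big(R_n-1-a\sum_j(\chi_j+\bar\chi_j)\Big)\Big\|^2\le c\lambda\vartheta.\tag{11}$$

Construct $R_n^-$ in the same way from $-\chi_1,\dots,-\chi_n$, and set $V=(R_n-R_n^-)/2$. Then $|V|\le L\le N/n$ and $2\|V\|_1\le(R_n,1)+(R_n^-,1)$. Apply Markov's inequality to (7), (9) and (11) for both products. It shows that (a)–(c) fail with probability at most $c\varepsilon^{-2}\lambda\vartheta\le e^{-\lambda/M}$. ∎

The second lemma recovers the sum of the weights without requiring the sample points to be separated. Let $\mathcal B=\{1,\dots,s\}^d$, and let $\mu_0$ be the law of the difference of two independent uniform elements of $\mathcal B$. A subscript $0$ on a norm or inner product refers to $L^2(\mu_0)$. For $y\in(\mathbb R/2\pi\mathbb Z)^d$ put

$$\chi_y(k)=e^{i\langle k,y\rangle},\qquad\Phi(y)=\Big|s^{-d}\sum_{k\in\mathcal B}\chi_y(k)\Big|^2.$$

**Lemma 3.** *If $u$ is a linear combination of $\chi_{y_1},\dots,\chi_{y_r}$ and at most $b$ further functions $\chi_z$, then*

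$$\Big|u(0)-\sum_{j=1}^r(u,\chi_{y_j})_0\Big|\le\|u\|_0\Big(b+\sum_{j\ne j'}\Phi(y_j-y_{j'})\Big)^{1/2}.$$

*Proof.* Let $Q_y$ be the orthogonal projection of $\mathbb C^{\mathcal B}$ onto the line through $(\chi_y(k))_{k\in\mathcal B}$. If $u=\sum w_x\chi_x$, the matrix $U=\sum w_xQ_x$ has entries $s^{-d}u(k-k')$. Its trace is $u(0)$, its Hilbert–Schmidt norm is $\|u\|_0$, and $\operatorname{tr}UQ_y=(u,\chi_y)_0$.

Let $W=\sum_jQ_{y_j}$, and let $Q$ project onto the span of all the lines involved, of which there are at most $r+b$. The left side of the assertion equals $|\operatorname{tr}U(Q-W)|$, while

$$\|Q-W\|_{HS}^2=\operatorname{rank}Q-2r+\operatorname{tr}W^2\le b+\sum_{j\ne j'}\Phi(y_j-y_{j'}).$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 2.* We first find a lattice of frequencies on which $X$ is nearly uniform. Put $\rho^d=e^{\varepsilon\ell}$. Let $\Gamma=rO$, where $O$ is a uniform orthogonal matrix and $r$ is independent, with density proportional to $r^{d-1}$ on $[\rho,2\rho]$.

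For $k\in\mathbb Z^d\setminus\{0\}$, the vector $\Gamma k$ is uniform on the shell $\rho|k|\le|t|\le2\rho|k|$, where its density is at most $c|t|^{-d}$. A given $t$ lies in at most $(3|t|/\rho)^d$ of these shells. Since $\int|C|^2<\infty$ by Plancherel's theorem, averaging shows that we can fix $\Gamma$ with

$$\sum_{k\ne0}|C(\Gamma k)|^2\le c\rho^{-d}.\tag{12}$$

Let $X_j'=\Gamma^{\mathsf T}X_j$ modulo $2\pi$. By (12), its density $q$ with respect to the uniform law on the torus satisfies $\int|q-1|\le c\rho^{-d/2}$.

We may generate the $X_j'$ as follows. Take independent uniform points $Y_j$ and, independently, points $Z_1,Z_2,\dots$ drawn from the density proportional to $(q-1)_+$. Set $X_j'=Y_j$ with probability $\min\{1,q(Y_j)\}$, and otherwise use the next unused $Z$. By Markov's inequality, at most $b=\lfloor n\rho^{-d/4}\rfloor$ of the $Z$'s are used, except with probability $c\rho^{-d/4}$.

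Let $s$ be the largest even integer with $2\rho s\sqrt d\le T$, and put $N=s^d/2$. Then $|\Gamma k|\le T$ on the support of $\mu_0$, and

$$\lambda=\log(N/n)=(1-\varepsilon)\ell+O(1).$$

Let $y^*=(\pi,0,\dots,0)$ and $\mu=(1-\chi_{y^*})\mu_0$. This is $\mu_0$ conditioned on the first coordinate being odd, and its atoms are at most $1/N$. On its support $\chi_{y+y^*}=-\chi_y$. The functions $\chi_j=\chi_{Y_j}$ therefore satisfy the assumptions of Lemma 2, with (6) following from orthogonality of characters. Apply that lemma conditionally on the $Z$'s, with $H_0$ spanned by $\chi_{Z_1},\dots,\chi_{Z_b}$, to obtain $V$.

Consider the $4n$ points $\pm Y_j$, $\pm Y_j+y^*$. The difference of any two is either uniform or equal to $y^*$, and $\Phi(y^*)=0$. Hence the sum $\Sigma$ of $\Phi$ over these differences has mean at most $16n^2s^{-d}=8ne^{-\lambda}$. Except with probability $8e^{-\lambda/2}$, we have $\Sigma\le ne^{-\lambda/2}$, and so, for large $M$,

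$$3a\sqrt{b+\Sigma}\le\varepsilon.\tag{13}$$

For large $M$ the excluded events have total probability at most $e^{-\ell/M}$. Outside them, take any $w\in\mathbb C^n$, and put $\delta=\Delta_n(T;w)$ and $u=\sum w_j\chi_{X_j'}$. Then $|u(0)|\ge1-\delta$, and $|u(k)|\le\delta+|C(\Gamma k)|$ on the support of $\mu_0$. We have $\sum_k|C(\Gamma k)|^2\le2$ by (12), and $\|V\|^2\le2N/n$ by (a). Consequently

$$\|u\|,\ \|u\|_0\le\delta+n^{-1/2},\qquad|(u,V)|\le(1+\varepsilon)\delta+2n^{-1/2}.\tag{14}$$

Let $S_1$ be the sum of $(u,\chi_y)_0$ over the $2n$ points $\pm Y_j$, and let $S_2$ be the sum over all $4n$ points. Since $(u,\chi_y)=(u,\chi_y)_0-(u,\chi_{y+y^*})_0$,

$$\sum_j(u,\chi_j+\bar\chi_j)=2S_1-S_2.$$

Lemma 3, applied to both lists, and (13) give $a|u(0)-(2S_1-S_2)|\le\varepsilon\|u\|_0$. Since $u$ lies in the range of $\Pi$, part (c) gives $|a(2S_1-S_2)-(u,V)|\le\varepsilon\|u\|$. Together with (14), these yield

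$$a(1-\delta)\le(1+3\varepsilon)\delta+3n^{-1/2}.$$

For large $M$, the number $a$ is small and $a\sqrt n$ is large. Thus $\delta\ge(1-c\varepsilon)\sqrt{\ell/n}$, simultaneously for all $w$. ∎

*Proof of the Corollary.* Convergence in probability is immediate, and Theorem 1 gives the almost sure upper bound by the Borel–Cantelli lemma.

For the lower bound, let $n_k=\lceil(1+\varepsilon)^k\rceil$. Apply Theorem 2 with sample size $n_k$ and every integer $\ell\in[2M\log k,\,n_k/M]$. The failure probabilities are summable over $k$ and $\ell$. If $n_{k-1}<n\le n_k$ and $\ell=\lfloor\log(T_n^d/n)\rfloor-1$, then for large $n$ this $\ell$ is in the stated range and $n_ke^\ell\le T_n^d$. By monotonicity, almost surely for all large $n$,

$$\delta_n(T_n)\ge\delta_{n_k}\big((n_ke^\ell)^{1/d}\big)\ge(1-\varepsilon)\sqrt{\ell/n_k}.$$

Now let $\varepsilon\to0$. ∎

## Proof of Theorem 3

Here $\ell=\log(N/n)$. The symbol $|\cdot|$ also denotes the Euclidean norm, and $\mathbb T$ is the unit circle.

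*Lower bound for every set.* Let $\mathcal X\subset\{1,\dots,N\}$ have $n$ elements, and write $w\cdot h=\operatorname{Re}\sum w_x\bar h_x$. By Bernstein's inequality for trigonometric polynomials, there is a set $\mathcal H$ of at most $c_\varepsilon N$ vectors $(e^{i(\phi-tx)})_{x\in\mathcal X}$ such that, for all $w$,

$$\sup_t\Big|\sum w_xe^{itx}\Big|\le(1+\varepsilon)\max_{h\in\mathcal H}w\cdot h.$$

Put $m=\lfloor\varepsilon^2n/\ell\rfloor$, $\Lambda=(1+\varepsilon)\ell$ and $\theta=2m\sqrt{\Lambda/n}$. As in (2), for large $n$ there are at most $e^{m\Lambda}$ averages of $m$ members of $\mathcal H$.

For uniform $\zeta\in\mathbb T^{\mathcal X}$, the function $J(g)=\zeta\cdot g-\theta|g|^2/4$ satisfies $Ee^{\theta J(g)}\le1$. We can therefore fix $\zeta$ so that $J\le m\Lambda/\theta$ on all these averages. Any $g$ in the convex hull of $\mathcal H$ is the mean of an average of $m$ independent members, whose total variance is at most $n/m$. Hence

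$$J(g)\le\frac{m\Lambda}\theta+\frac{\theta n}{4m}=\sqrt{n\Lambda}.$$

Let $g$ maximize $J$ on the convex hull, and let $w=\zeta-\theta g/2$ be the gradient there. Then

$$0\le\max_hw\cdot h=w\cdot g=J(g)-\theta|g|^2/4.$$

So $\max_hw\cdot h\le\sqrt{n\Lambda}$ and $|w-\zeta|^2\le\theta\sqrt{n\Lambda}\le4\varepsilon^2n$. The latter gives $\sum|w_x|\ge(1-2\varepsilon)n$. Thus $S(\mathcal X)\ge(1-c\varepsilon)\sqrt{n/\ell}$.

The random sample has $(1-o(1))n$ distinct values in probability, so the lower bound applies to it too.

*Upper bound for the random set.* Let $s=\lceil4\log\ell\rceil$, and choose primes $q_r\in(2^r\ell,2^{r+1}\ell)$ for $1\le r\le s$. Their product $Q$ is $\exp\{O(\log^2\ell)\}$. There is an integer $N_0\equiv1\pmod{2Q}$ with

$$N\le N_0Q\le N+2Q^2=(1+o(1))N.$$

With probability tending to one, a uniform sample of a suitable size $(1+o(1))n$ from $\{1,\dots,N_0Q\}$ contains a sample of size $n$ from $\{1,\dots,N\}$. Since $S$ increases with the set, we may assume that $N=N_0Q$. The residues of $X_j$ modulo $N_0,q_1,\dots,q_s$ are then independent and uniform, and $\log(N_0/n)\sim\ell$.

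Let $\zeta$ be uniform on $\mathbb T^n$ and independent of the sample. Apply Lemma 2 with $N_0$ in place of $N$, with $\mu$ uniform on $\mathbb Z/N_0\mathbb Z$, and with $\chi_j(k)=\zeta_je^{-2\pi ikX_j/N_0}$. Condition (6) holds because $N_0$ is odd.

Let $\mathcal K\subset\mathbb C^n$ be the set of vectors $(g(X_j))_{j\le n}$, where

$$g(x)=\sum_k b_ke^{2\pi ikx/N_0},\qquad\sum|b_k|\le1+\varepsilon.$$

Parts (a) and (b), with $b_k=V(k)/N_0$, show that $\operatorname{dist}(a\zeta,\mathcal K)\le\varepsilon$ with probability tending to one. Hence, with probability tending to one, the residues modulo $N_0$ are such that this holds for at least half of all $\zeta$. Fix such residues.

Haar measure on $\mathbb T^n$ is a $\sqrt{2\pi}$-Lipschitz image of standard Gaussian measure. By Gaussian concentration, a $1$-Lipschitz function on $\mathbb T^n$ exceeds its median by $x$ with probability at most $e^{-x^2/(4\pi)}$. Since $a^2\le\ell/n$, the set

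$$U_0=\{\zeta:\operatorname{dist}(a\zeta,\mathcal K)>2\varepsilon\}$$

has measure at most $\tau_0=\exp\{-\varepsilon^2n/(13\ell)\}$, which tends to zero.

We use the remaining residues to eliminate this exceptional set. Define $\omega_r\in\mathbb T^n$ by

$$\omega_{rj}=\exp\{2\pi i(X_j+\xi_{rj})/q_r\},$$

where the $\xi_{rj}$ are independent and uniform on $[-1/2,1/2]$. The vectors $\omega_r$ are independent and uniform. Put $U_r=U_{r-1}\cap\omega_rU_{r-1}$ and $\tau_r=\tau_{r-1}^{3/2}$, with multiplication taken coordinatewise.

The conditional mean of the measure of $U_r$ is the square of the measure of $U_{r-1}$. By Markov's inequality, except with probability $\sum_r\tau_{r-1}^{1/2}=o(1)$, the measure of $U_s$ is at most

$$\tau_s\le\exp\{-\varepsilon^2n\sqrt\ell/13\}<\big(\varepsilon/(\pi\sqrt\ell)\big)^n.$$

The last expression is the measure of a product of arcs of half-length $\varepsilon/\sqrt\ell$. Consequently *every* $\zeta\in\mathbb T^n$ lies within $\varepsilon/\sqrt\ell$, in each coordinate, of a point outside $U_s$. Such a point has the form $\zeta'\prod_{r\in I}\omega_r$, with $\zeta'\notin U_0$ and $I\subset\{1,\dots,s\}$.

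Choose $g$ approximating $a\zeta'$ to within $2\varepsilon$, and multiply it by $\prod_{r\in I}e^{2\pi ix/q_r}$. Omitting the $\xi_{rj}$ changes each phase by at most $\sum\pi/q_r\le\pi/\ell$. We obtain an exponential sum $\tilde g$, with coefficients of total modulus at most $1+\varepsilon$, such that

$$\Big(\sum_j|\tilde g(X_j)-a\zeta_j|^2\Big)^{1/2}\le2\varepsilon+a\sqrt n\Big(\frac\varepsilon{\sqrt\ell}+\frac\pi\ell\Big)\le4\varepsilon.$$

Given coefficients $w_x$ on $\mathcal X=\{X_1,\dots,X_n\}$, choose $\zeta$ with $w_{X_j}\zeta_j=|w_{X_j}|$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$a\sum_{x\in\mathcal X}|w_x|\le\Big|\sum_{x\in\mathcal X}w_x\tilde g(x)\Big|+4\varepsilon|w|\le(1+5\varepsilon)\sup_t\Big|\sum_{x\in\mathcal X}w_xe^{itx}\Big|.$$

Thus $S(\mathcal X)\le(1+c\varepsilon)\sqrt{n/\ell}$ with probability tending to one. Finally, choosing $n$ distinct values from a sample of size $\lceil(1+\varepsilon)n\rceil$ gives the assertion about the smallest Sidon constant. ∎

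## References

[1] H. Avron, V. Sindhwani, J. Yang and M. W. Mahoney, Quasi-Monte Carlo feature maps for shift-invariant kernels, *J. Mach. Learn. Res.*, **17** (2016).

[2] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, *J. Mach. Learn. Res.*, **18** (2017).

[3] A. S. Bandeira, J. Błasiok, D. Dmitriev, U. Faure, A. Kireeva and D. Kunisky, The Lovász number of random circulant graphs, arXiv:2502.16227.

[4] P. C. Bellec, Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation, arXiv:1705.10696.

[5] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, *Ann. Inst. H. Poincaré Probab. Statist.*, **48** (2012), 1148–1185.

[6] S. Csörgő, Rates of uniform convergence for the empirical characteristic function, *Acta Sci. Math.*, **48** (1985), 97–102.

[7] S. Csörgő and V. Totik, On how long interval is the empirical characteristic function uniformly consistent?, *Acta Sci. Math.*, **45** (1983), 141–149.

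[8] D. Gross, Recovering low-rank matrices from few coefficients in any basis, *IEEE Trans. Inform. Theory*, **57** (2011), 1548–1566.

[9] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed., Cambridge University Press (Cambridge, 1985).

[10] M. Matolcsi and I. Z. Ruzsa, Difference sets and positive exponential sums I. General properties, arXiv:1207.1781.

[11] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*, Amer. Math. Soc. (Providence, 1994).

[12] S. Neumayer, M. Schäfer and T. Ullrich, Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature, arXiv:2610.32699.

[13] C. A. Rogers, Lattice coverings of space, *Mathematika*, **6** (1959), 33–39.

[14] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.*, **289** (1985), 679–706.

[15] B. K. Sriperumbudur and Z. Szabó, Optimal rates for random Fourier features, arXiv:1506.02155.

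[16] J. Vybíral, A variant of Schur's product theorem and its applications, *Adv. Math.*, **368** (2020), 107140.
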